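\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\veps}{\bm{\epsilon}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\org}{\mathbf{o}}
\newcommand{\trans}[2]{g\left(#1 \,\middle|\, #2\right)}

\title{A Two-Sentence Proof that SGHMC Steps Are Never Accepted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Hamiltonian Monte Carlo is commonly implemented with the symplectic Euler-Maruyama scheme. \citet{gaf} proved that the backward transition density of this scheme is almost surely zero, so a Metropolis-Hastings test rejects every step. We prove their theorem, in its full generality, in two sentences: each state can be reached from only one position, and the Gaussian proposal misses that position. The argument solves no equations. It also covers stochastic gradients, other ways of reversing the momentum, and other acceptance rules.
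\end{abstract}

\section{Introduction}

Samplers that discretise Langevin dynamics are widely used for Bayesian inference on large data sets. A prominent example is stochastic gradient Hamiltonian Monte Carlo \citep[SGHMC]{sghmc}. Discretisation makes such samplers biased, and the classical remedy for bias is a Metropolis-Hastings (MH) test \citep{metropolis,hastings}.

\citet[Theorem~1]{gaf} showed that this remedy fails for the symplectic Euler-Maruyama form of SGHMC, because its steps cannot be retraced. Their proof is elementary, and it is the only proof of this theorem that we know of. It imposes the position update on both the forward and the backward step, solves the resulting linear system, and then finds the one value of the noise that yields the solution. The observation that the position update restricts the support of the transition is theirs, and it is our starting point too.

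Related support arguments exist for other integrators. The closest is by \citet[Sec.~5.2.1]{dacosta}, who study the explicit Euler-Maruyama scheme without a momentum flip. They describe the reversed kernel through the possible predecessors of a state, a viewpoint that we share, and show that it is singular to the forward kernel by computing both supports. In molecular dynamics, \citet{sivak} and \citet{kieninger} discuss splitting schemes for which path actions are infinite or path probability ratios do not exist.

This note makes two contributions:
\begin{itemize}
\item We prove the theorem of \citet{gaf} without comparing the forward and backward constraints, and without solving for the noise (Sec.~\ref{sec:proof}). The only outside fact we use is that a nondegenerate Gaussian gives probability zero to a point.
\item We show that the same argument handles the extensions they state. It also rules out every acceptance rule that satisfies detailed balance up to a transformation of the momentum (Sec.~\ref{sec:more}).
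\end{itemize}

\section{Background: the symplectic Euler-Maruyama scheme}

We keep the setting of \citet{gaf}. A state $\vs=(\vtheta,\vm)$ consists of a position and a momentum in $\mathbb{R}^d$, with $d\ge1$. We are given a differentiable potential $U$, a positive definite mass matrix $\mM$, a friction $\gamma>0$ and a temperature $T>0$. One step of size $h>0$ draws $\veps\sim\mathcal{N}(\mathbf{0},\mathbf{I})$ and sets
\begin{align}
\vm_{n+1} &= (1-h\gamma)\vm_n - h\nabla U(\vtheta_n) + \sqrt{2\gamma Th}\,\mM^{1/2}\veps, \label{eq:momentum}\\
\vtheta_{n+1} &= \vtheta_n + h\mM^{-1}\vm_{n+1}. \label{eq:position}
\end{align}
The transition density $\trans{\vtheta_*,\vm_*}{\vtheta,\vm}$ is defined to be the Gaussian density of $\vm_*$ given by eq.~\eqref{eq:momentum} when the two states satisfy eq.~\eqref{eq:position}, and zero otherwise. We need only the second half of this definition:
\begin{equation}
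\trans{\vtheta_*,\vm_*}{\vtheta,\vm}=0
\quad\text{unless}\quad
\vtheta=\vtheta_*-h\mM^{-1}\vm_*.
\label{eq:origin}
\end{equation}

The target is the Boltzmann distribution $\bar P(\vtheta,\vm)\propto\exp\bigl(-(U(\vtheta)+\frac12\vm^\top\mM^{-1}\vm)/T\bigr)$. The MH test keeps a step with probability
\begin{equation}
\min\left(1,\;
\frac{\bar P(\vtheta_{n+1},\vm_{n+1})}{\bar P(\vtheta_n,\vm_n)}\,
\frac{\trans{\vtheta_n,-\vm_n}{\vtheta_{n+1},-\vm_{n+1}}}{\trans{\vtheta_{n+1},\vm_{n+1}}{\vtheta_n,\vm_n}}\right).
\label{eq:mh}
\end{equation}
The denominators are positive, so the step is rejected whenever the backward density in the numerator vanishes.

\section{The proposal misses the only way back}\label{sec:proof}

Equation~\eqref{eq:origin} says that the state at which a step ends determines the position at which it began. We know where the backward step has to end before we draw any noise. Hence we also know where it has to begin.

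\begin{theorem}[\citealp{gaf}]\label{thm:main}
Fix any state $(\vtheta_n,\vm_n)$ and any $h>0$, and let $(\vtheta_{n+1},\vm_{n+1})$ be given by eqs.~(\ref{eq:momentum},~\ref{eq:position}). With probability~1 over $\veps$,
\[
\trans{\vtheta_n,-\vm_n}{\vtheta_{n+1},-\vm_{n+1}}=0.
\]
\end{theorem}

\begin{proof}
By eq.~\eqref{eq:origin}, this density is zero unless $\vtheta_{n+1}$ equals the constant $\vtheta_n+h\mM^{-1}\vm_n$. By eqs.~(\ref{eq:momentum},~\ref{eq:position}), $\vtheta_{n+1}$ is Gaussian with positive definite covariance $2\gamma Th^3\mM^{-1}$, so it equals any given constant with probability zero.
\end{proof}

The exceptional event is the same as in the original proof. There, it is first converted into an equation between momenta and then into an equation for $\veps$, and the conclusion is carried back through both conversions. These steps can be dropped because we never need to know \emph{which} noise would allow a return. In particular, the mean of the proposal, which contains the gradient and the damping term, is not used.

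\section{The same argument covers other gradients, reversals and tests}\label{sec:more}

Call $\org(\vtheta,\vm)=\vtheta-h\mM^{-1}\vm$ the \emph{origin} of the state $(\vtheta,\vm)$. The proof used two facts: a state can be reached only from its origin, and the proposed position almost surely misses any point chosen in advance. Both survive many changes to the sampler.

\paragraph{Stochastic gradients and other noise.}
\citet{gaf} remark that their theorem allows an arbitrary gradient estimate $\vg_n$ in place of $\nabla U(\vtheta_n)$, and any non-singular law for $\veps$. For the first extension, we condition on $\vg_n$. As long as $\veps$ is drawn independently of $\vg_n$, this changes only the mean of $\vtheta_{n+1}$, and the proof applies as written.\footnote{Some fresh randomness is necessary. The choice $\vg_n=-\gamma\vm_n+\sqrt{2\gamma T/h}\,\mM^{1/2}\veps$ cancels the noise and makes the exceptional event certain. So does taking $\gamma=0$ at a critical point of $U$.} The backward step may use any gradient estimate at all, since none appears in eq.~\eqref{eq:origin}. For the second extension, $\vtheta_{n+1}$ is an injective function of $\veps$, so its law has no atoms whenever the law of $\veps$ has none.

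\paragraph{Other reversals.}
The value of the constant in the proof is irrelevant. Thus, for \emph{any} fixed state $\vs$, we have $\vtheta_{n+1}\ne\org(\vs)$ with probability~1, and then
\[
\trans{\vs}{\vtheta_{n+1},\vm}=0\quad\text{for all }\vm\in\mathbb{R}^d.
\]
Keeping, reflecting or resampling the momentum before the backward step therefore works no better than negating it. It also does not help to give the backward step its own step size or mass matrix, chosen before $\veps$ is drawn, since this only moves the origin to another constant.

\paragraph{Other acceptance rules.}
The transition kernel has no Lebesgue density on $\mathbb{R}^{2d}$, so one may ask whether the rejections come from the convention used for $g$ in eq.~\eqref{eq:mh}. They do not. General criteria for detailed balance with singular kernels are given by \citet{tierney} and, up to an involution, by \citet{thin}. Here we can argue directly.

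\begin{corollary}\label{cor:rules}
Let $R$ be a measurable map on states that leaves the position unchanged. Draw $\vs_n$ from any distribution, and obtain a proposal $\vs_*$ from it by one step of eqs.~(\ref{eq:momentum},~\ref{eq:position}) with independent noise. Let a possibly randomised rule either accept, setting $\vs_{n+1}=\vs_*$, or reject, setting $\vs_{n+1}$ to some state with position $\vtheta_n$. If $(\vs_n,\vs_{n+1})$ has the same law as $(R\vs_{n+1},R\vs_n)$, then the rule rejects with probability~1.
\end{corollary}

\begin{proof}
Whether the rule rejects or accepts, $\vtheta_n\in\{\vtheta_{n+1},\org(\vs_{n+1})\}$. By the equality in law, $\vtheta_{n+1}\in\{\vtheta_n,\org(R\vs_n)\}$ almost surely. Given $\vs_n$, these two points are constants, so the Gaussian $\vtheta_*$ almost surely misses both. Hence $\vtheta_{n+1}\ne\vtheta_*$ almost surely, which means that the proposal was rejected.
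\end{proof}

For $\vs_n\sim\bar P$, the hypothesis is ordinary detailed balance when $R$ is the identity, and skew detailed balance when $R$ negates the momentum.

\paragraph{Where the argument stops.}
These statements concern a single step, reversed in a way that keeps the position fixed. If we instead take $R(\vtheta,\vm)=(\org(\vtheta,\vm),-\vm)$, then any step from eqs.~(\ref{eq:momentum},~\ref{eq:position}) can be retraced: $R\vs_{n+1}$ has position $\vtheta_n$, which is the origin of $R\vs_n$. In the coordinates $(\vtheta-\frac h2\mM^{-1}\vm,\,\vm)$, this $R$ is the usual momentum flip, and each step begins and ends with half a position update. This is the arrangement that \citet{amagold} use to build an MH-corrected variant of SGHMC.

\section{Conclusion}

We have given a two-sentence proof that the backward density of the symplectic Euler-Maruyama scheme is almost surely zero. The way back starts from a single position that is known in advance, and a Gaussian proposal does not land on it. The proof also shows why changing the gradient, the treatment of the momentum or the acceptance formula cannot restore detailed balance for a chain that moves.

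\end{document}
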